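# Change statistics for the core decomposition of a random graph with a given shell distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every network model that has the shell distribution as a sufficient statistic is uniform on the graphs sharing that distribution. We ask how many nodes of such a uniformly random graph change shell when one edge is inserted or deleted, and we find the limit law. A deletion almost always moves at most one node. Insertions have a phase transition. If the $j$th shell holds at most a fraction $1/j$ of the $j$-core, a random new edge promotes a bounded number of its nodes. Above this fraction it promotes linearly many with positive probability, and the size of the new $(j+1)$-core is given by the maximum of two uniform random variables. We also determine the effect of the worst insertion and of a sublinear amount of noise. Every limiting shell distribution with finite mean and a macroscopic 2-core is unstable in this sense.

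## 1 Introduction

Core decomposition is used to rank the nodes of a network because the shell index of a node, unlike its degree, depends on the whole graph. For the same reason, one edge can in principle change the shell index of almost every node. Whether this happens in typical graphs matters for the interpretation of noisy data. It also matters for simulation, since a Metropolis chain evaluates this *change statistic* at every step.

Karwa et al. (2017) introduced an exponential random graph model with the shell distribution as sufficient statistic. They studied its *fibers*, the sets of graphs with a common shell distribution, and asked whether change statistics can be computed locally. Van Koevering et al. (2021) proposed the uniform distribution on graphs with given shell indices as a null model. It is known that inserting an edge, or a matching, raises each shell index by at most one (Sarıyüce et al., 2013; Jin et al., 2018). Adiga and Vullikanti (2013) observed that the cores of real networks are sensitive to noise.

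The closest theorem we know is due to Sato (2014). She deletes a random edge from a uniform graph with a given number of edges and minimum degree at least $k$, and finds a threshold below which the $k$-core can collapse. Goltsev et al. (2006) study related avalanches. We know of no earlier result on the size of the change statistic on a fiber.

The goal of this paper is to determine that size. Our contributions are as follows.

1. In Section 3 we state the limit laws. They depend on the *load* of shell $j$, which is $j$ times the fraction of the $j$-core lying in that shell. The transition is at load one.
2. In Sections 4 and 5 we derive and solve a recurrence for the effect of a random insertion.
3. In Section 6 we show that the macroscopic law holds inside almost every individual graph, and we treat worst-case insertions, deletions and noise. We also show that the direct sampler of Karwa et al. (2017) is asymptotically singular to the uniform distribution when a load exceeds one.

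The problem is related to reachability in random digraphs of out-degree $j\ge2$. If cycles are allowed, the fraction of nodes reachable from a given node concentrates (see Carayol and Nicaud, 2012). In the recursively grown acyclic digraph, the last node reaches order $n^{1-1/j}$ nodes (Janson, 2023; see also Burghart, 2026). The digraphs behind a fiber are close to *uniform* acyclic ones, and here the answer is linear in size and remains random.

The ratio $1-1/j$ and the function $\lambda$ below appear, after rescaling, in the optimal trajectories that Angel and Kolesnik (2021) found for bootstrap percolation. Their estimates are on the exponential scale, which does not resolve the probabilities studied here. Our recurrence resembles the one for relaxed trees in Elvey Price et al. (2021). Appendix A adapts the encoding of acyclic automata by parking functions of Priez (2015).

## 2 Technical preliminaries: layers and anchors

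Graphs are simple and labeled. A *dyad* is a pair of distinct nodes. A *matching* is a set of disjoint dyads, which need not be edges. Inserting an edge that is already present has no effect.

The $j$-core $H_j(g)$ is the largest set of nodes in which each has at least $j$ neighbors. The $j$th shell is $H_j\setminus H_{j+1}$. We write $n_j$ for its size and $c_j=|H_j|$. The shell distribution is $(n_0,n_1,\dots)$. Throughout, $G$ is uniform on a nonempty fiber, and "w.h.p." means with probability tending to one.

**Definition 1.** Fix $j$ and sets $A\subseteq V$. The nodes of $A$ are *roots*. A *peeling* of a graph on $V$ deletes all non-roots one by one, each having degree at most $j$ when deleted. A *layer* is a graph on $V$ that has a peeling, has no edge between roots, and gives every non-root degree at least $j$. A non-root of degree exactly $j$ is *tight*. The set of layers is denoted $\mathcal L(A,V)$, or $\mathcal L(a,b)$ when only the sizes matter.

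A layer has at most $j|V\setminus A|$ edges, and each of its subgraphs has a peeling. The *$j$th layer of $g$* consists of the edges that lie inside $H_j$ but not inside $H_{j+1}$.

**Lemma 2.** *Given all the sets $H_i(G)$, the $j$th layer of $G$ is uniform on $\mathcal L(H_{j+1},H_j)$.*

*Proof.* Fix nested sets $V_0\supseteq V_1\supseteq\cdots$, starting from all nodes and eventually empty. If these are the cores of $g$, then for each $i$ the edges inside $V_i$ but not inside $V_{i+1}$ form a layer with parameter $i$. Conversely, take any union of such layers. Then $V_i$ has minimum degree at least $i$, and its complement can be deleted using degrees below $i$, so $V_i=H_i$. The graphs with given cores thus form a product of sets of layers. ∎

The next notion is a rooted form of the anchored core of Bhawalkar et al. (2015).

**Definition 3.** For a layer $L$ and $S\subseteq V$, let $\tau(S)$ be the set left after deleting, for as long as possible, nodes outside $A\cup S$ of degree at most $j$. Call $S$ *firm* if every non-root in $S$ has at least $j$ neighbors in $\tau(S)$.

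Equivalently, $\tau(S)$ is the largest set in which every node outside $A\cup S$ has at least $j+1$ neighbors. So it increases with $S$ and does not depend on the order of deletions.

**Lemma 4.** *Let $L$ be the $j$th layer of $g$ and $F$ a matching. Let $S$ be the set of endpoints of those dyads of $F$ that lie inside $H_j(g)$. Then $H_{j+1}(g+F)\subseteq\tau(S)$. Equality holds if $S$ is firm and no dyad of $F$ is an edge of $L$.*

*Proof.* The set $H_{j+1}(g+F)$ has minimum degree at least $j$ in $g$, so it lies in $H_j(g)$. Its nodes outside $S$ then have at least $j+1$ neighbors in it already in $g$, which gives the inclusion. Under the extra hypotheses, $\tau(S)$ has minimum degree at least $j+1$ in $g+F$. ∎

For a dyad $e$, put $\Delta_j=|H_{j+1}(g+e)|-|H_{j+1}(g)|$. By Lemma 4, this is zero unless $j$ is the smaller shell index of the two endpoints. For that $j$, the insertion moves $\Delta_j$ nodes from shell $j$ to shell $j+1$ and changes no other shell index.

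From now on $j\ge1$ is fixed and $\gamma=1-1/j$. For $0<x\le1$ define
$$
\zeta(x)=\frac{x}{\max(x,\gamma)},\qquad 
\lambda(x)=\frac{\zeta(x)-x}{\zeta(x)^j}=\begin{cases}\frac1j(\gamma/x)^{j-1},&x\le\gamma,\\ 1-x,&x\ge\gamma,\end{cases}
$$
and put $\zeta(0)=0$. On $(0,1]$, the function $s\mapsto(s-x)/s^j$ increases strictly up to $\zeta(x)$ and then decreases. Hence
$$
\lambda(x)=\max_{0<s\le1}\frac{s-x}{s^j},\qquad\text{and}\qquad x+\lambda(x)s^j>s\ \text{ for }0\le s<\zeta(x). \tag{1}
$$

Let $\mathcal O(a,b)$ be the set of acyclic digraphs on $b$ nodes in which $a$ specified roots have out-degree zero and the other nodes have out-degree at most $j$. An *orientation* of a layer always means one in $\mathcal O(a,b)$. Each peeling gives one, by directing every edge away from the endpoint deleted first. Write $u_t=\sum_{i\le j}\binom ti$. The following lemma is proved in Appendix A.

**Lemma 5.** *Let $a=0$ or $a>j$, let $b$ be large, and let $D$ be uniform on $\mathcal O(a,b)$.*

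*(i) $|\mathcal L(a,b)|\le|\mathcal O(a,b)|\le b^C|\mathcal L(a,b)|$, where $C$ depends only on $j$.*

*(ii) If $j<a\le s\le b$, the number of nodes with $j$ arcs to roots stochastically dominates $\mathrm{Bin}\big(s-a,\binom aj/u_s\big)$.*

*(iii) If $a/b\to\alpha>0$ and $\varepsilon>0$, there is $d$ such that, with probability $1-e^{-\Omega(b)}$, at least $(\zeta(\alpha)-\varepsilon)b$ nodes start no directed path with more than $d$ arcs.*

By (i), a uniform layer $L$ and any $\mathcal B\subseteq\mathcal O(a,b)$ satisfy
$$
P(\text{some orientation of }L\text{ lies in }\mathcal B)\le b^C\,P(D\in\mathcal B). \tag{2}
$$

Besides Chernoff's bound, we use three classical facts.

- Decreasing events in independent variables are positively correlated (Harris, 1960).
- Suppose a function of at most $b$ independent variables changes by $O(1)$ when one variable changes. Then it deviates from its mean by $\varepsilon b$ with probability $e^{-\Omega(b)}$ (McDiarmid, 1989).
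- A power series with nonnegative coefficients and radius of convergence $r\in(0,\infty)$ is singular at $r$ (Pringsheim's theorem).

## 3 The law of the change statistic

We consider sequences of fibers that satisfy the following condition. The other shells and the degeneracy are otherwise unrestricted.

**Condition 6.** With $b=c_j$ and $a=c_{j+1}$, we have $b\to\infty$, $a/b\to\alpha$, and $p:=\max(\alpha,\gamma)>0$.

The requirement $p>0$ excludes only the case $j=1$, $\alpha=0$. The *load* of shell $j$ is
$$\rho=\lim jn_j/c_j=j(1-\alpha).$$
Thus $\rho>1$ exactly when $\alpha<\gamma$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$.

**Theorem 7 (random insertion).** *Assume Condition 6, and insert a uniformly random dyad of $H_j(G)$.*

*(a) For each fixed $t\ge0$,*
$$
P(\Delta_j=t)\to\Big(\frac\alpha p\Big)^2\,\frac2{jt+2}\binom{jt+2}{t}p^{(j-1)t+2}(1-p)^t .
$$
*These limits sum to $(\alpha/p)^2$, which equals one if and only if $\rho\le1$.*

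*(b) The size of the new $(j+1)$-core satisfies*
$$
\frac{a+\Delta_j}{b}\ \xrightarrow{d}\ \max(\alpha,\ \gamma U_1,\ \gamma U_2).
$$

*(c) This law holds in almost every graph of the fiber: for $\alpha<x\le1$, $P(a+\Delta_j\le xb\mid G)\to\zeta(x)^2$ in probability.*

The bounded and the linear changes together account for all the probability. Whenever $\rho\ge1$ and $\alpha>0$, the limits in (a) decay like $t^{-3/2}$, so the bounded changes are critical throughout the unstable phase.

For the innermost shell of a graph of fixed degeneracy $m\ge2$ we have $\alpha=0$. One random edge inside that shell therefore creates an $(m+1)$-core on about $(1-1/m)\,n_m\sqrt{U_1}$ nodes.

**Theorem 8 (worst insertion).** *Assume Condition 6 and let $1\le k=o(b)$. The maximum of $|H_{j+1}(G+F)|/b$ over matchings $F$ with at most $k$ dyads tends to $p$ in probability.*

**Theorem 9 (deletion).** *Assume Condition 6 with $\alpha<1$, and delete a uniformly random edge of the $j$th layer. The probability that two or more nodes change shell is $O(1/b)$. The probability that exactly one does tends to $e^{-\rho}$ if $\rho\le1$, and to $1/(e\rho)$ if $\rho\ge1$.*

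Combining the shells gives a criterion for the whole graph.

**Corollary 10.** *Suppose $n_i/n\to\pi_i$ for a probability distribution $\pi$. Put $\bar\pi_j=\sum_{i\ge j}\pi_i$ and assume $\bar\pi_2>0$.*

*(a) If $j\pi_j\le\bar\pi_j$ for all $j$, the number of nodes moved by inserting a uniformly random dyad is bounded in probability.*

*(b) Otherwise there is $\varepsilon>0$ such that w.h.p. at least $\varepsilon n^2$ dyads each move at least $\varepsilon n$ nodes when inserted. This case occurs whenever $\pi$ has finite mean.*

*(c) Let $F$ be a uniformly random matching with $k$ dyads, where $k\to\infty$ and $k=o(n)$. Then for each $j\ge1$,*
$$|H_{j+1}(G+F)|/n\to\max\big(\bar\pi_{j+1},\,(1-1/j)\bar\pi_j\big)\quad\text{in probability.}$$

The borderline case is $\pi_j=1/(j(j-1))$ for $j\ge2$, where all these shells have load one.

### 3.1 Example: loads of real-world networks

The table uses three shell distributions listed by Karwa et al. (2017). The last column is the limiting probability that a random dyad of the 2-core causes a linear change.

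| Network | $c_2$ | $c_3$ | Load of shell 2 | Load of shell 3 | $1-\zeta(c_3/c_2)^2$ |
|---|---|---|---|---|---|
| USpowerGrid | 3353 | 231 | 1.86 | 2.53 | 0.98 |
| NDyeast | 671 | 193 | 1.42 | 2.63 | 0.67 |
| Erdős | 2147 | 1193 | 0.89 | 1.17 | 0 |

On the fiber of the power grid, the limit law predicts that one such dyad takes the 3-core from 231 nodes to a median of about 1185. These figures describe the null model, not the observed networks.

## 4 A recurrence for the anchored core

By Lemma 2 we may work with a uniform $L\in\mathcal L(A,V)$, where $|V|=b$ and $a=|A|$ is zero or exceeds $j$. Let $v_1,v_2,\dots$ be uniform on $V$, independent of each other and of $L$. Put
$$S_k=\{v_1,\dots,v_k\},\qquad Y_k=|\tau(S_k)|,\qquad q_k(y)=P(Y_k=y),$$
so that $Y_0=a$. Theorem 7 concerns $k=2$, but we determine the laws for all $k$ together.

Call a non-edge $e$ *addable* if $L+e\in\mathcal L(A,V)$.

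**Lemma 11.** *The expected number of addable dyads is at most $jb$. For fixed $k\ge2$, the set $S_k$ is firm with probability $1-O(1/b)$. For fixed $\varepsilon>0$, $P(S_1\text{ is not firm and }Y_1\ge\varepsilon b)=O(1/b)$.*

*Proof.* The map $(L,e)\mapsto(L+e,e)$ is injective and a layer has at most $jb$ edges. This proves the first claim.

Suppose a non-root $v\in S$ has fewer than $j$ neighbors in $\tau(S)$. Then $vw$ is addable for every non-neighbor $w\in\tau(S)\setminus\{v\}$. Indeed, we can peel down to $\tau(S)$, delete $v$, and then peel the remaining subgraph of $L$.

So if $k\ge2$ and $S_k$ is not firm, two of the $v_i$ are equal, are adjacent, or form an addable dyad. This has probability $O(1/b)$. In the last event of the lemma, $v_1$ lies in at least $\varepsilon b-j$ addable dyads, and the expected number of such nodes is $O(1)$. ∎

The coefficients of the recurrence are
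$$
\lambda_y=\frac{(b-y)\,b^{j-1}}{j!}\cdot\frac{|\mathcal L(y+1,b)|}{|\mathcal L(y,b)|}\qquad(j<y<b),
$$
with $\lambda_y=0$ for $y\ge b$. They do not depend on $a$.

To interpret them, let $a>j$ and let $X$ count the non-roots of $L$ that have $j$ root neighbors. Every peeling deletes such a node after all its non-root neighbors, so no two of them are adjacent. Removing the root edges of $t$ such nodes and declaring them roots therefore gives a layer with $a+t$ roots. This step can be reversed in $\binom aj^t$ ways. Hence
$$
E[X(X-1)\cdots(X-t+1)]=\bigg(\frac{j!\binom aj}{b^{j-1}}\bigg)^t\lambda_a\cdots\lambda_{a+t-1}. \tag{3}
$$
Taking $t=1$ and using $X\le b-a$, we obtain for every $j<y\le b$
$$
\lambda_y\le\Big(1-\frac yb\Big)\frac{b^j}{j!\binom yj}. \tag{4}
$$

The next lemma trades one indispensable anchor for its $j$ neighbors.

**Lemma 12.** *For $k\ge1$ and $\max(a,j+1)\le y<b$, define the events*

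- *$E_{k,y}$: $S_k$ is firm, $Y_k=y+1$, $v_k\notin\tau(S_{k-1})$, and $v_k$ has no neighbor in $S_{k-1}$;*
- *$E'_{k,y}$: $S_{k+j-1}$ is firm, $Y_{k+j-1}=y$, and $v_k,\dots,v_{k+j-1}$ are distinct and outside $S_{k-1}$.*

*Then $P(E_{k,y})=\lambda_y\,P(E'_{k,y})$.*

*Proof.* Let $B\supseteq A\cup S$. The set $S$ is firm with $\tau(S)=B$ exactly when $L$ is the union of two graphs: a layer $h\in\mathcal L(A,B)$ whose tight nodes all lie in $S$, and an arbitrary member of $\mathcal L(B,V)$. When this holds for $S=S_k$, we have $v_k\notin\tau(S_{k-1})$ exactly when $v_k$ is tight in $h$ and is not in $S_{k-1}$.

Both events are therefore described by triples consisting of $B$, $h$ and the tuple of anchors. Let $N$ and $N'$ count the triples for $E_{k,y}$ and $E'_{k,y}$. Then
$$
P(E_{k,y})=\frac{N\,|\mathcal L(y+1,b)|}{b^k\,|\mathcal L(a,b)|},\qquad P(E'_{k,y})=\frac{N'\,|\mathcal L(y,b)|}{b^{k+j-1}\,|\mathcal L(a,b)|}.
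$$

Given a triple of the first kind, delete $v_k$ from $h$ and replace it in the tuple by its $j$ neighbors in $h$, in any order. These neighbors are outside $S_k$, so none was tight. Thus $h-v_k$ is a layer whose tight nodes all appear in the new tuple, and we have a triple of the second kind.

Conversely, given a triple of the second kind, choose any of the $b-y$ nodes outside $B$. Join it to the last $j$ anchors and let it replace them in the tuple. The two operations are inverse to each other, so $j!\,N=(b-y)N'$. ∎

If $v_k\in\tau(S_{k-1})$, then $\tau(S_k)=\tau(S_{k-1})$. This case contributes exactly $(y/b)\,q_{k-1}(y)$ to $q_k(y)$. Lemma 12 covers the other case, apart from non-firm sets and equal or adjacent anchors. By Lemma 11 and (4), for fixed $k\ge1$ and $\varepsilon>0$,
$$
\sum_{y\ge\varepsilon b}\Big|\,q_k(y)-\frac yb\,q_{k-1}(y)-\lambda_{y-1}\,q_{k+j-1}(y-1)\Big|=O(1/b). \tag{5}
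$$

Let $T_{k,t}=\frac{k}{jt+k}\binom{jt+k}{t}$ be the number of ordered forests of $k$ full $j$-ary trees with $t$ internal nodes, with $T_{0,0}=1$. Examining the last tree gives $T_{k,t}=T_{k-1,t}+T_{k+j-1,t-1}$. If $a/b\to\alpha>0$, induction on $t$ and then $k$ in (5) yields
$$
q_k(a+t)=T_{k,t}\,\alpha^{(j-1)t+k}\,\lambda_a\cdots\lambda_{a+t-1}+o(1). \tag{6}
$$
The usual decomposition of a tree at its root gives, for $\ell\ge0$,
$$
\sum_tT_{k,t}\,\alpha^{(j-1)t+k}\ell^t=\sigma^k,\quad\text{where $\sigma\in(0,\infty]$ is the least solution of }\sigma=\alpha+\ell\sigma^j. \tag{7}
$$

**Proposition 13.** *Let $a>j$ and $a/b\to\alpha$. If $\alpha>0$, then $\lambda_a\to\lambda(\alpha)$. If $\alpha=0$ and $j\ge2$, then $\lambda_a\to\infty$.*

*Proof. Lower bounds.* Let $a\le s\le b$ and $M=(s-a)\binom aj/u_s$. If $M/\log b\to\infty$, then Lemma 5(ii), Chernoff's bound and (2) give $EX\ge(1-o(1))M$. By (3),
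$$\lambda_a\ge(1-o(1))\,(s-a)\,b^{j-1}/s^j .$$
For $0<\alpha<1$, the choice $s=\lfloor\zeta(\alpha)b\rfloor$ gives $\liminf\lambda_a\ge\lambda(\alpha)$. For $\alpha=1$ this bound is trivial. For $\alpha=0$, $j\ge2$ and $a\ge\log^2b$, the choice $s=2a$ gives $\lambda_a\to\infty$.

If $a<\log^2b$, take the last node of a peeling, remove its root edges, and declare it a root. This shows that $|\mathcal L(a,b)|\le(b-a)\,u_a\,|\mathcal L(a+1,b)|$. So $\lambda_a\ge b^{j-1}/(j!\,u_a)$, which again tends to infinity for $j\ge2$.

*Upper bound.* Let $\alpha>0$ and suppose that $\lambda_a\to\ell>\lambda(\alpha)$ along a subsequence. By (4), $\ell$ is finite, and by (3), $EX\to\infty$. The falling factorial in (3) is at least $(X-t)_+^t$, so Jensen's inequality gives $\lambda_a\cdots\lambda_{a+t-1}\ge\ell^t-o(1)$ for each $t$.

The probabilities $q_1(a+t)$ sum to at most one, so (6) shows that $\sigma\le1$ in (7). Then $\ell=(\sigma-\alpha)/\sigma^j\le\lambda(\alpha)$ by (1), a contradiction. ∎

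Since the proposition applies to every sequence of root counts, $\lambda_y-\lambda(y/b)\to0$ uniformly for $\varepsilon b\le y\le b$. For $j\ge2$, as $\lambda$ is decreasing, we also have $\liminf\min_{j<y\le\varepsilon b}\lambda_y\ge\lambda(\varepsilon)$.

## 5 Solving the recurrence

**Proposition 14.** *Under Condition 6, for each fixed $k\ge1$,*
$$Y_k/b\xrightarrow{d}\max(\alpha,\gamma U_1,\dots,\gamma U_k).$$

*Proof.* If $\alpha>0$, then (6) and Proposition 13 give
$$
q_k(a+t)\to T_{k,t}\,\alpha^{(j-1)t+k}\lambda(\alpha)^t=\Big(\frac\alpha p\Big)^kT_{k,t}\,p^{(j-1)t+k}(1-p)^t. \tag{8}
$$
By (1) and (7), these limits sum to $\zeta(\alpha)^k$. If $\alpha\ge\gamma$, the sum is one and we are done.

So let $\alpha<\gamma$, which forces $j\ge2$. Pass to a subsequence along which the law of $Y_k/b$ converges weakly to some $\mu_k$ for every $k$. Then $\mu_0=\delta_\alpha$, and it suffices to identify the other $\mu_k$.

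*Step 1: there is no mass at zero for $k\ge j$.* A nonempty firm set $S$ has $|\tau(S)|>j$. The events $E_{k-j+1,y}$ are disjoint for different $y$. So Lemmas 11 and 12 give
$$P(Y_k\le\varepsilon b)\le O(1/b)+\max_{j<y\le\varepsilon b}\lambda_y^{-1}.$$
Hence $\mu_k([0,\varepsilon))\le1/\lambda(\varepsilon)$, which tends to zero with $\varepsilon$.

*Step 2: the recurrence holds pointwise.* Testing (5) against continuous functions that vanish near zero gives
$$
\mu_k(dx)=x\,\mu_{k-1}(dx)+\lambda(x)\,\mu_{k+j-1}(dx)\quad\text{on }(0,1],\qquad k\ge1 .
$$
Let $\mu=\sum_k2^{-k}\mu_k$, and write $\mu_k=\zeta^kg_k\,\mu$ on $(0,1]$ with $g_k\ge0$. Put $\beta=\max(x,\gamma)$. For $\mu$-almost every $x$,
$$
g_k(x)=\beta\,g_{k-1}(x)+(1-\beta)\,g_{k+j-1}(x)\qquad\text{for all }k\ge1. \tag{9}
$$

*Step 3: nonnegative solutions of (9).* At $x=1$ the solution is constant in $k$. For $x<1$ the characteristic polynomial is
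$$(w-1)\big((1-\beta)(w+\dots+w^{j-1})-\beta\big).$$
The second factor has a unique positive root $w_0$. This root is simple, and $w_0\ge1$, with equality exactly when $x\le\gamma$. The other roots of that factor have modulus greater than $w_0$, because its real part is negative when $|w|\le w_0$ and $w\ne w_0$.

Suppose one of those other roots occurred in the solution. The rational function $\sum_kg_k(x)z^k$ would then have radius of convergence below $1/w_0$ and no positive pole at that radius. This contradicts Pringsheim's theorem. Therefore
$$g_k(x)=g_0(x)+c(x)\,(1+w_0+\dots+w_0^{k-1}),$$
and nonnegativity forces $c(x)\ge0$.

On $[\gamma,1)$ we have $\zeta=1$, so $k\int_{[\gamma,1)}c\,d\mu\le1$ for every $k$. Thus $c=0$ almost everywhere there. We conclude that one measure $\nu$ on $(0,\gamma)$ satisfies
$$
\mu_k=\zeta^k\,(\mu_0+k\nu)\quad\text{on }(0,1]\quad\text{for all }k. \tag{10}
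$$

*Step 4: total mass determines $\nu$.* For $k\ge j$, Step 1 and (10) give
$$
\int(x/\gamma)^k\,\nu(dx)=\frac{1-(\alpha/\gamma)^k}{k}=\int_\alpha^\gamma(x/\gamma)^k\,\frac{dx}{x}.
$$
The finite measure $x^j\nu(dx)$ has compact support, so it is determined by its moments. Hence $\nu(dx)=\mathbf 1_{(\alpha,\gamma)}(x)\,dx/x$.

For every $k\ge1$, (10) now gives an atom $(\alpha/\gamma)^k$ at $\alpha$ and density $kx^{k-1}/\gamma^k$ on $(\alpha,\gamma)$. These have total mass one and form the stated law. ∎

*Proof of Theorem 7(a) and (b).* With probability $1-O(1/b)$, the nodes $v_1,v_2$ are distinct, are non-adjacent in $L$, and form a firm set. Then $a+\Delta_j=Y_2$ by Lemma 4, so (b) follows from Proposition 14. Part (a) follows from (8) if $\alpha>0$, and from (b) if $\alpha=0$. ∎

## 6 Behavior of individual graphs on the fiber

For $D\in\mathcal O(a,b)$, let $R(S)$ consist of the roots and all nodes reachable from $S$, including $S$ itself. If $D$ orients $L$, then
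$$\tau(S)\subseteq R(S), \tag{11}$$
because the nodes outside $R(S)$ can be deleted in topological order. Let $D/R(S)$ be obtained by erasing the arcs inside $R(S)$ and declaring its nodes roots.

**Lemma 15.** *Fix $x>0$ and a sequence $\delta_b\to0$. Suppose an isomorphism-invariant property fails in $\mathcal O(y,b)$ with probability $e^{-\Omega(b)}$ whenever $y/b\to x$. Then w.h.p. $D/R(S)$ has the property for every orientation $D$ of $L$ and every $S$ with $|S|\le\delta_bb$ and $\big||R(S)|-xb\big|\le\delta_bb$.*

*Proof.* Take $D$ uniform and $S$ fixed. The event $R(S)=B$ depends only on the arcs with tail in $B$, and it keeps those arcs inside $B$. So, given $R(S)$, the digraph $D/R(S)$ is uniform. There are $e^{o(b)}$ choices of $S$. A union bound and (2) finish the proof. ∎

**Lemma 16.** *Let $D\in\mathcal O(a,b)$, $xb>a$ and $K\ge1$. There is $S$ with $|S|\le b/K$ such that $R=R(S)$ satisfies one of the following:*

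*(I) $xb\le|R|\le xb+jK+1$;*

*(II) $|R|<xb$, and every node reaches fewer than $K$ nodes outside $R$.*

*Proof.* Start with $S=\emptyset$. While $|R|<xb$ and some node reaches at least $K$ nodes outside $R$, add to $S$ such a node that has no out-neighbor with the same property. One exists by acyclicity. Each step enlarges $R$ by at least $K$ and at most $jK+1$. ∎

In the *free digraph* with $y$ roots, each non-root independently points to a uniformly chosen subset of $V$ of size at most $j$. Loops and cycles are allowed.

**Lemma 17.** *Let $y/b\to x$ with $x\ge\gamma$ and $x>0$. An event of probability $e^{-\Omega(b)}$ in the free digraph also has probability $e^{-\Omega(b)}$ in $\mathcal O(y,b)$.*

*Proof.* By Lemma 5(i) and the definition of $\lambda_t$,
$$
|\mathcal O(y,b)|\ge|\mathcal L(y,b)|=\prod_{t=y}^{b-1}\frac{b^j}{j!}\cdot\frac{1-t/b}{\lambda_t}.
$$
The last fraction is $1+o(1)$ uniformly for $y\le t\le(1-\varepsilon)b$, by Proposition 13. For the remaining $t$ it is bounded below by a positive constant, by (4). Hence $|\mathcal O(y,b)|\ge e^{-o(b)}u_b^{\,b-y}$. A uniform member of $\mathcal O(y,b)$ is thus the free digraph conditioned on an event of probability $e^{-o(b)}$. ∎

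*Proof of Theorem 7(c).* Fix $\alpha<x'<x$ and $\varepsilon>0$. Orient $L$ and apply Lemma 16 with $x'$ and $K=\sqrt b$. W.h.p. there is a set $W$ of at least $(\zeta(x')-\varepsilon)b$ nodes, each reaching at most $K$ nodes outside $R$. In case (I) this follows from Lemmas 5(iii) and 15. In case (II) we take $W=V$.

By Lemma 4 and (11), every dyad inside $W$ has $a+\Delta_j\le|R|+2K\le xb$. Letting $x'\uparrow x$ and $\varepsilon\downarrow0$ shows that for each $\eta>0$, w.h.p.
$$P(a+\Delta_j\le xb\mid G)\ge\zeta(x)^2-\eta.$$
By (b), the mean of this bounded variable tends to $\zeta(x)^2$. It therefore converges to $\zeta(x)^2$ in probability. ∎

*Proof of Theorem 8.* The lower bound is trivial if $p=\alpha$, and follows from Theorem 7(c) otherwise. For the upper bound we may assume $p<1$. Fix $p<x<1$ and $\varepsilon>0$, so that $j(1-x)<1$.

In the free digraph with $y\sim xb$ roots, let $Z$ count the endpoints of directed paths that have $d$ arcs and use only non-roots. Each arc has probability at most $j/b$, so $EZ\le b\,(j(1-x)+o(1))^d$. Choose $d$ to make this less than $\varepsilon b/2$. Changing the choice of one node changes $Z$ by at most $2dj^d$, so $P(Z>\varepsilon b)=e^{-\Omega(b)}$. By Lemma 17, the property $Z\le\varepsilon b$ satisfies the hypothesis of Lemma 15.

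Orient $L$ and apply Lemma 16 with $K=\sqrt{b/k}$. Let $S'$ be any set of at most $2k$ nodes. In case (II), $|R(S')|\le xb+2kK$. In case (I), each node of $R(S')\setminus R$ ends a path from $S'$ that avoids $R$. Such a node either lies fewer than $d$ steps from $S'$ or is counted by $Z$ in $D/R$.

So w.h.p. $|R(S')|\le(x+\varepsilon+o(1))b$ for all such $S'$ at once. Lemma 4 and (11) complete the proof. ∎

*Proof of Theorem 9.* Deleting an edge of the $j$th layer can affect only $H_j$. Higher cores do not contain the edge, and lower cores keep the minimum degree they need. If neither endpoint is tight, nothing changes. If an endpoint is tight and has no tight neighbor, then exactly that node leaves $H_j$.

Suppose $v$ and $w$ are adjacent tight nodes. Every non-edge at $w$ is then addable, since a peeling can begin with $v$ and then $w$. By Lemma 11, the expected number of such nodes is $O(1)$. The layer has at least $(b-a)/2$ edges, which proves the first claim.

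Next we count tight nodes. By Proposition 14, we can let $k\to\infty$ so slowly that $k=o(b)$ and $Y_k/b\to p$ in probability. Orient $L$ by a peeling that deletes the nodes outside $\tau(S_k)$ first. Then $R(S_k)=\tau(S_k)$, and this set contains at most $k$ tight nodes. Nodes outside it have the same degree in $L$ as in $D/R(S_k)$.

In the free digraph with $y\sim pb$ roots, a non-root has out-degree $j$ w.h.p., and its in-degree is asymptotically Poisson with mean $j(1-p)$. McDiarmid's inequality and Lemmas 17 and 15 now show that the number of tight nodes of $L$, divided by $b$, tends in probability to $(1-p)e^{-j(1-p)}$.

Finally, the number of edges of $L$, divided by $b$, tends in probability to $j(1-\alpha)$. To see this, attach the nodes in order, each to $j$ earlier ones, starting from $K_{j+1}$ if $a=0$. This gives $b^{j(b-a)}e^{-O(b)}$ layers, whereas at most $e^bb^M$ graphs on $V$ have at most $M$ edges.

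The fraction of edges with a tight endpoint thus tends to $(1-p)e^{-j(1-p)}/(1-\alpha)$, which is the stated limit. ∎

*Proof of Corollary 10.* Condition 6 holds for each $j\ge1$ with $\bar\pi_j>0$.

(a) The dyad lies inside $H_{J+1}$ with limiting probability $\bar\pi_{J+1}^2$, which is small for large $J$. Outside this event only $\Delta_0,\dots,\Delta_J$ can be nonzero. We have $\Delta_0\le2$, and the others are bounded in probability by Theorem 7(a).

(b) Apply Theorem 7(c) to a shell of load greater than one. If there is no such shell, then $\bar\pi_{j+1}\ge(1-1/j)\bar\pi_j$ for all $j\ge2$. Hence $\bar\pi_{j+1}\ge\bar\pi_2/j$, and the mean $\sum_{j\ge1}\bar\pi_j$ is infinite.

(c) If $\bar\pi_j=0$, the claim follows from Lemma 4. Otherwise Theorem 8 gives the upper bound. For fixed $r$, w.h.p. $F$ has at least $r$ dyads inside $H_j$. The endpoints of $r$ of them, chosen at random, can be coupled to equal $v_1,\dots,v_{2r}$ w.h.p. Lemmas 4 and 11 then give $|H_{j+1}(G+F)|\ge Y_{2r}$ w.h.p. Apply Proposition 14 and let $r\to\infty$. ∎

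We close with a consequence for simulation. Algorithm 3 of Karwa et al. (2017) samples from a fiber by listing the nodes in increasing order of shell index. With $m$ the degeneracy, it joins each node except the last $m+1$ to a random set of later nodes, of size at most its shell index. Suppose each such set is uniform given its size and the earlier choices.

**Proposition 18.** *Under Condition 6 with $\rho>1$, the total variation distance between this sampler and the uniform distribution on the fiber tends to one, even after relabeling the output.*

*Proof.* We use a first-moment bound of the kind in Janson (2023). Number $H_j$ from $1$ to $b$ in the reverse of the listed order, and direct edges toward smaller numbers. Let $P_t$ be the probability that node $t$ is reachable from a random dyad of $H_j$. For $t>\max(a,j+1)$,
$$P_t\le M_t:=\frac2b+\sum_{s>t}\frac{jP_s}{s-1},\qquad M_{t-1}\le\Big(1+\frac j{t-1}\Big)M_t .$$
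So $P_t\le\min\{1,O(b^{j-1}t^{-j})\}$. Since $j\ge2$, Lemma 4 and (11) give $E\Delta_j=O(b^{1-1/j})$.

Hence, for every $\varepsilon>0$, w.h.p. the output has fewer than $\varepsilon b^2$ dyads with $\Delta_j\ge\varepsilon b$. For small $\varepsilon$, Theorem 7(c) shows that w.h.p. a uniform graph has more. ∎

## 7 Discussion

The quantity $jn_j/c_j$ decides whether shell $j$ responds locally or globally to a new edge, and it can be read off the sufficient statistic. Under the hypotheses of Corollary 10(b), any update procedure that records every shell index needs expected time of order $n$ per random insertion. For graphs with $O(n)$ edges, recomputing the decomposition is therefore optimal among such procedures, up to a constant factor.

Karwa et al. (2017) suggested that graphs with most nodes in high shells are stable when a single dyad is toggled. For large graphs of bounded degeneracy, our results confirm this for deletions, up to one node. They show the opposite for insertions.

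Theorem 7(c) also supplies a statistic for assessing fit. The histogram of $\Delta_j$ over all dyads has an explicit deterministic limit on the fiber. A large network whose histogram is far from that limit is atypical, given its shell distribution, under every model for which that distribution is sufficient.

Several questions remain. We have kept $j$ fixed and given no rates of convergence, so the window around load one is not described. We have also not determined whether the transition affects the mixing time of Markov chains on the fiber.

## Appendix A

This appendix proves Lemma 5.

### A.1 Encoding acyclic digraphs

Assume $a>j$. List the sets of at most $j$ positive integers in an order with two properties. The $j$-subsets of $\{1,\dots,a\}$ come first. For each $t\ge a$, the subsets of $\{1,\dots,t\}$ occupy the first $u_t$ places.

Let $\xi$ assign distinct positive reals to the non-roots. Give the roots positions $1,\dots,a$, and give the non-roots positions $a+1,\dots,b$ in increasing order of $\xi$. Let $\Pi$ be the region where the value in position $t+1$ is at most $u_t$, for all $a\le t<b$. For $\xi\in\Pi$, let each non-root $v$ point to the nodes whose positions form the $\lceil\xi_v\rceil$th listed set. Arcs go to earlier positions, so the result lies in $\mathcal O(a,b)$.

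Each $D\in\mathcal O(a,b)$ has a preimage of volume one. To see this, fix distinct fractional parts for the $\xi_v$ and scan the list. At the $r$th set, the unplaced nodes whose out-neighbors occupy exactly those positions must receive $\lceil\xi_v\rceil=r$. They take the next positions, in the order of their fractional parts.

With $t<b$ nodes placed, the scan cannot pass place $u_t$ without placing another node. Indeed, by acyclicity some unplaced node has all its out-neighbors placed. So exactly one choice of integer parts yields $D$.

Thus $|\mathcal O(a,b)|=\operatorname{vol}\Pi$, and a uniform $\xi\in\Pi$ gives a uniform $D$.

### A.2 Proof of the three estimates

*(i)* The first inequality holds because every layer has an orientation.

For the second, first let $a>j$. Listing only $j$-sets shows in the same way that the digraphs in which every non-root has out-degree exactly $j$ number $\operatorname{vol}\Pi'$. Here $\Pi'$ is defined with $\binom tj$ in place of $u_t$. The underlying graphs of these digraphs are layers. They are distinct, because two different orientations with the same out-degrees differ on a directed cycle.

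The ratio $\binom tj/u_t$ increases with $t$ and equals $1-O(1/t)$. Multiplying the value in position $t+1$ by this ratio preserves the order of the values, and maps $\Pi$ injectively into $\Pi'$. Hence
$$
|\mathcal L(a,b)|\ge\operatorname{vol}\Pi'\ge|\mathcal O(a,b)|\prod_{t=a}^{b-1}\frac{\binom tj}{u_t}\ge b^{-O(1)}|\mathcal O(a,b)|.
$$

Now let $a=0$. Every acyclic digraph has a set of $j+1$ nodes that no arc leaves, so $|\mathcal O(0,b)|\le O(b^{j+1})\,|\mathcal O(j+1,b)|$. Placing a complete graph on the roots shows that $|\mathcal L(j+1,b)|\le|\mathcal L(0,b)|$. The case $a=j+1$ then gives the claim.

*(ii)* Let $N(r)$ count the values $\xi_v\le r$. We show that for $a\le s\le b$ and $r\le u_s$,
$$
N(r)\ \text{ stochastically dominates }\ \mathrm{Bin}(s-a,\ r/u_s). \tag{12}
$$
Condition on the set of nodes in positions $a+1,\dots,s$ and on the values of all other non-roots. Let $\xi^*\le u_s$ be the value in position $s+1$, or put $\xi^*=u_b$ if $s=b$.

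The remaining $s-a$ values are independent and uniform on $(0,\xi^*)$, conditioned on their $i$th smallest being at most $u_{a+i-1}$ for every $i$. This event is decreasing. So is the event that at least a given number of the values are at most $r$. Harris's inequality gives (12), and the choice $r=\binom aj$ proves (ii).

*(iii)* We may assume $\alpha<1$. Apply (12) with $s=\lfloor\zeta(\alpha)b\rfloor$ and $r=u_t$. Chernoff's bound and a union bound show that for each $\eta>0$, with probability $1-e^{-\Omega(b)}$,
$$
a+N(u_t)\ge\big(\alpha+\lambda(\alpha)(t/b)^j-\eta\big)b\qquad\text{for all }a\le t\le s.
$$
By (1), we can choose $\eta$ so that the right side is at least $t+\eta b$ whenever $t\le(\zeta(\alpha)-\varepsilon)b$.

Put $t_0=a$ and $t_{i+1}=a+N(u_{t_i})$, a nondecreasing sequence. Nodes in the first $t_{i+1}$ positions point only into the first $t_i$ positions. So nodes in the first $t_d$ positions start no path with more than $d$ arcs. For $d=\lceil1/\eta\rceil$ we have $t_d\ge(\zeta(\alpha)-\varepsilon)b$, as required. ∎
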